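\documentclass[12pt]{article}
\usepackage{a4,amsthm,amsmath,amssymb}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Exact group relaxations and integer hulls for~matrices of bounded branch-width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block-structured integer programs are typically solved by dynamic programming in a small window whose position depends on the objective. When the variables have large ranges, such algorithms do not yield a small description of the convex hull of the solutions.

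We prove that such a description exists. Consider a pure integer program with $n$ variables whose constraint matrix has branch-width~$k$, entries bounded by~$\Delta$, and a Graver basis with entries bounded by~$g$. Its integer hull has an extended formulation of size $(n\Delta g)^{O(k^2)}$, regardless of the right hand side and the bounds on the variables. In particular, $4$-block programs with bounded block sizes and bounded entries have formulations of polynomial size. None of $k$, $\Delta$ and $g$ can be omitted from the bound.

The proof rests on a duality theorem that needs no assumption on the width. If a separable convex integer program has an optimal solution, then Gomory's group relaxation for a suitable basis, with all bounds kept and the basis dilated by any integer $N\ge 8n^3g^4$, has no Lagrangian duality gap.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Integer programming is $\mathsf{NP}$-hard, and much of its theory is a search for constraint matrices that make it tractable. Totally unimodular matrices are tractable for a geometric reason: a small linear program describes the convex hull of the integer solutions. The block-structured classes, such as $n$-fold, tree-fold, multi-stage stochastic and $4$-block programs, were shown to be tractable for a different reason~\cite{HKW,KLO,EHKKLO}. A solution that is not optimal can be improved by a short vector from the Graver basis, and a short improving vector can be found efficiently.

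Chan, Cooper, Kouteck\'y, Kr\'al' and Pek\'arkov\'a~\cite{CCKKP} argued that the structure of an integer program should be measured by parameters that are invariant under row operations, since only those reflect the geometry of the instance. They proved that the least dual tree-depth of a row-equivalent matrix is the branch-depth of the column matroid (now usually called contraction$^*$-depth), and they derived a fixed parameter algorithm. Bria\'nski et al.~\cite{BKKPS} then tied this parameter to the $\ell_1$-norm of the Graver basis. Bounded branch-width and bounded entries do not suffice for tractability, see~\cite{CCKKP}. Width does become useful when the variables have small ranges, as in the algorithm of Cunningham and Geelen~\cite{CG}, or when the Graver basis has small norm~\cite{EHKKLO}.

We ask whether these row-invariant conditions control the integer hull itself. Is it the projection of a polyhedron with few facets? An efficient algorithm does not guarantee this, as Rothvoss~\cite{Rot} showed for matchings. When all variables have small ranges, a single dynamic program describes all solutions, and it can be turned into a linear program~\cite{MRC,KK,BM}. When the ranges are large, dynamic programming explores only a window around the current solution. The optimal solutions for different objectives may lie in exponentially many different windows.

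A natural remedy is to keep track of residues instead of values. Gomory~\cite{Gom} relaxed the equations of an integer program to congruences modulo the lattice generated by a basis, and Wolsey~\cite{Wol} strengthened the relaxation by keeping constraints on basic variables. Fisher and Shapiro~\cite{FS} combined congruences with Lagrange multipliers, and Bell and Shapiro~\cite{BS} proved that some finite group closes the duality gap of every bounded integer program. Residues have recently returned in the work of Cslovjecsek et al.~\cite{CKLPP}, Eisenbrand and Rothvoss~\cite{ER} and Ligthart~\cite{Lig}, who showed that integer cones, integer hulls and value functions behave convexly on residue classes of right hand sides. This led to fixed parameter algorithms for $4$-block programs~\cite{KLL,JOW}. These results use one modulus for all objectives. For our purpose, such a modulus would have to be exponential in the largest entry, even for a single equation (Proposition~\ref{prop:uniform}).

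We let the lattice depend on the objective, and we show that one small linear program accounts for all lattices that arise. Our results, stated formally in the next subsection, are the following.
\begin{itemize}
\item For every separable convex integer program with an optimal solution, the duality gap is closed by the lattice of some basis, dilated by a factor polynomial in the number of variables and the norm of the Graver basis (Theorem~\ref{thm:dual}).
\item For every fixed branch-width, the integer hull has an extended formulation whose size is polynomial in the number of variables, the largest entry and the norm of the Graver basis (Theorem~\ref{thm:xc}).
\item Among minor-closed classes of incidence graphs, such a polynomial bound holds exactly for those of bounded tree-width (Corollary~\ref{cor:minor}).
\end{itemize}
The polynomial dependence on the norm is essential for $4$-block matrices, whose Graver bases can have entries of order $n^r$, where $r$ is the number of linking rows~\cite{CKXS}. We are not aware of an earlier polynomial bound on the extension complexity of their integer hulls.

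\subsection{Statement of results}

We consider integer programs of the form
\begin{equation}
\label{IP}
\min\left\{f(x)\mid Ax=b,\ l\le x\le u,\ x\in\ZZ^n\right\},
\end{equation}
where $A\in\ZZ^{m\times n}$, $n\ge2$, $b\in\ZZ^m$ and $l,u\in(\ZZ\cup\{\pm\infty\})^n$. The objective is separable convex, i.e., $f(x)=\sum_j f_j(x_j)$ for convex functions $f_j:\ZZ\to\RR$. Throughout the paper, $\Delta\ge1$ bounds the absolute values of the entries of~$A$. The \emph{integer hull} $P_I$ is the convex hull of the feasible solutions of~\eqref{IP}. The \emph{extension complexity} $\xc(P)$ of a polyhedron $P$ is the least number of inequalities in a linear system whose solution set maps affinely onto~$P$.

The next definition lets us treat small Graver bases and small ranges together. Let $g$ be a positive integer and let $F\subseteq[n]$. The program~\eqref{IP} is \emph{$g$-local with respect to~$F$} if
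\begin{itemize}
\item $u_j-l_j\le g$ for every $j\in F$, and
\item $\|v\|_\infty\le g$ for every element $v$ of the Graver basis of $A$ that satisfies $|v_j|\le u_j-l_j$ for all $j\in F$.
\end{itemize}
It is \emph{$g$-local} if this holds for some~$F$. The main case is $F=\emptyset$, where the condition says that all entries of the Graver basis are bounded by~$g$, and $b$, $l$ and $u$ play no role. For $F=[n]$, it says only that all ranges are at most~$g$. The condition is invariant under row operations.

For $X\subseteq[n]$, we write $A_X$ for the submatrix formed by the columns indexed by~$X$, and $A_X\ZZ^X$ for the lattice that they generate. A \emph{basis} of $A_X$ is a maximal subset of $X$ that indexes linearly independent columns.

\begin{theorem}
\label{thm:dual}
Suppose that the program~\eqref{IP} is $g$-local with respect to $F$ and has an optimal solution. There exist a basis $B$ of $A_{[n]\setminus F}$ and a vector $\lambda\in\RR^m$ such that, for every integer $N\ge8n^3g^4$, the optimal value of~\eqref{IP} is equal to
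\begin{equation}
\label{GR}
\min\left\{f(x)-\lambda^T(Ax-b)\mid Ax-b\in N\cdot A_B\ZZ^B,\ l\le x\le u,\ x\in\ZZ^n\right\}.
\end{equation}
\end{theorem}

In general, the dilation $N$ has to be at least linear in~$n$, even when $g=2$ and the branch-width is bounded (Proposition~\ref{prop:linear}).

\begin{theorem}
\label{thm:xc}
If the program~\eqref{IP} is $g$-local and $A$ has branch-width at most $k$, where $k\ge1$, then
\[\xc(P_I)\le(n\Delta g)^{O(k^2)}.\]
Given $g$, the set $F$, a branch-decomposition of width at most $k$ and one feasible solution, the formulation can be constructed in time polynomial in this bound and the length of the input.
\end{theorem}

The integer hull, $k$ and $g$ do not change under row operations, so $\Delta$ may be measured in any integer matrix row-equivalent to~$A$. Theorem~\ref{thm:xc} specializes as follows.

\begin{corollary}
\label{cor:classes}
The following bounds hold for all $b$, $l$ and $u$, where $k,d,\kappa\ge1$.
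\begin{enumerate}
\item[(a)] If $A$ has branch-width at most $k$ and the entries of its circuits are bounded by~$\kappa$, then $\xc(P_I)\le(n\Delta\kappa)^{O(k^2)}$. One can take for $\kappa$ any bound on the absolute values of the subdeterminants of~$A$.
\item[(b)] If $A$ has branch-depth at most $d$, then $\xc(P_I)\le n^{O(d^2)}(2^d\Delta)^{O(d^22^d)}$.
\item[(c)] If deleting $r$ rows of $A$ leaves a matrix with primal tree-depth at most $d$ and entries bounded by~$\Delta_0$, then $\xc(P_I)\le(\gamma n\Delta)^{O((r+1)(d+r)^2)}$, where $\gamma$ depends only on $d$ and~$\Delta_0$.
\end{enumerate}
\end{corollary}

A \emph{$4$-block matrix} is one that becomes block-diagonal, with at most $t$ columns in each block, after deleting $r$ rows and $p$ columns. Part~(c) applies to it with $d=p+t$. The size is thus polynomial in $n$ and $\Delta$ when $p$, $r$, $t$ and the entries outside the $r$ linking rows are bounded.

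The \emph{incidence graph} of $A$ is the bipartite graph on the rows and columns of $A$ whose edges are the non-zero entries. We write $g_\infty(A)$ for the largest absolute value of an entry in the Graver basis of~$A$.

\begin{corollary}
\label{cor:minor}
Let $\mathcal C$ be a minor-closed class of graphs. The integer hulls of the programs~\eqref{IP} with incidence graph in $\mathcal C$ have extension complexity bounded by a polynomial in $n$, $\Delta$ and $g_\infty(A)$ if and only if $\mathcal C$ has bounded tree-width.
\end{corollary}

Our contribution is polyhedral, and we do not claim faster algorithms. Proposition~\ref{prop:xc} shows that each of $k$, $\Delta$ and $g$ is needed in Theorem~\ref{thm:xc} and that the exponent must be $\Omega(\sqrt k)$. We do not know the right exponent. We also do not know whether the exponent of $n$ can be an absolute constant if an arbitrary dependence on $k$, $\Delta$ and $g$ is allowed.

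\subsection{Structure of the paper}

Section~\ref{sec:notation} collects definitions and standard facts. We prove Theorem~\ref{thm:dual} in Section~\ref{sec:dual} and use it to prove Theorem~\ref{thm:xc} in Section~\ref{sec:lp}. Corollary~\ref{cor:classes} is derived in Section~\ref{sec:classes}. Section~\ref{sec:lower} contains the lower bounds and the proof of Corollary~\ref{cor:minor}.

\section{Notation}
\label{sec:notation}

We write $[n]=\{1,\ldots,n\}$, $a_j$ for the $j$-th column of~$A$, $e_j$ for the $j$-th unit vector, and $x_X$ for the restriction of a vector $x$ to $X\subseteq[n]$. Vectors in $\RR^X$ are identified with vectors in $\RR^n$ that vanish outside~$X$.

A vector $v$ is \emph{conformal} to $w$, written $v\sqsubseteq w$, if $v_jw_j\ge0$ and $|v_j|\le|w_j|$ for every~$j$. The \emph{Graver basis} of $A$ is the finite set of $\sqsubseteq$-minimal non-zero integer vectors in $\ker A$. A \emph{circuit} of $A$ is a non-zero integer vector in $\ker A$ with inclusion-wise minimal support and coprime entries. We use the following standard facts, see~\cite{Onn,Sch}.
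\begin{itemize}
\item Every integer vector $v\in\ker A$ is a sum of elements of the Graver basis that are conformal to~$v$, with repetitions allowed.
\item Circuits belong to the Graver basis. If their entries are bounded by~$\kappa$, then $g_\infty(A)\le n\kappa$.
\item If $\varphi:\ZZ\to\RR$ is convex and $\varphi(0)=0$, then $\varphi(s+t)\ge\varphi(s)+\varphi(t)$ whenever $st\ge0$. We refer to this as \emph{superadditivity}.
\item The integer hull $P_I$ is a polyhedron.
\end{itemize}

For $X\subseteq[n]$, let
\[V_X=\lin(A_X)\cap\lin(A_{[n]\setminus X})=\{A_Xv_X\mid v\in\ker A\},\]
where $\lin$ denotes the real span of the columns. A \emph{branch-decomposition} of $A$ is a rooted binary tree whose nodes are subsets of~$[n]$. The root is $[n]$, the leaves are the singletons, and each inner node is the disjoint union of its two children. Its \emph{width} is the largest dimension of $V_X$ over its nodes~$X$, and the \emph{branch-width} of $A$ is the least width of a branch-decomposition. This is the branch-width of the column matroid, except that some authors add one.

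The \emph{primal tree-depth} of $A$ is the least $d$ for which there is a rooted forest on the columns, with at most $d$ vertices on each path from a root to a leaf, such that the support of each row lies on one such path. The \emph{dual tree-depth} of $A$ is the primal tree-depth of~$A^T$. We use the term \emph{branch-depth} as in~\cite{CCKKP,KKLM}; the two facts that we need about it are stated in Section~\ref{sec:classes}.

When the program is $g$-local with respect to~$F$, we set
\[J=[n]\setminus F\qquad\mbox{and}\qquad D=\{x\in\ZZ^n\mid l_j\le x_j\le u_j\mbox{ for all }j\in F\}.\]
The circuits of $A_J$ are elements of the Graver basis of $A$ that vanish on~$F$. So their entries are bounded by~$g$ whenever the program is feasible. We finish the section with another consequence of the definition.

\begin{lemma}
\label{lm:trunc}
Suppose that~\eqref{IP} is $g$-local with respect to $F$ and that $l\le0\le u$. Let $v\in D\cap\ker A$.
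\begin{enumerate}
\item[(a)] The vector $v$ is a sum of vectors from $D\cap\ker A$ that are conformal to $v$ and have entries bounded by~$g$.
\item[(b)] There is an integer vector $v'\in\ker A$ such that $v'\sqsubseteq v$, $\|v'\|_\infty\le ng^2$, $v'_F=v_F$, and for every $j$ either $v'_j=v_j$ or $|v'_j|\ge g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v$ as a sum of elements of the Graver basis conformal to~$v$. Since $l\le0\le u$, each summand $w$ lies in $D$ and satisfies $|w_j|\le u_j-l_j$ for $j\in F$. Hence $\|w\|_\infty\le g$, which proves~(a).

For each $j\in[n]$, mark $g$ summands with a non-zero $j$-th entry, or all of them if there are fewer. Let $v'$ be the sum of the marked summands, of which there are at most~$ng$. Then $v'\sqsubseteq v$, $\|v'\|_\infty\le ng^2$, and for every $j$ either $v'_j=v_j$ or $|v'_j|\ge g$. If $j\in F$, then $|v_j|\le g$, so $v'_j=v_j$ in both cases.
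\end{proof}

\section{Exact group relaxations}
\label{sec:dual}

In this section we prove Theorem~\ref{thm:dual}. The argument is in the spirit of exact penalty methods, cf.~\cite{BE}, except that the objective has to supply the penalty itself. We assign a weight $\delta_j$ to each column in~$J$. A small violation of the equations in the direction of $a_j$ can gain only a polynomial multiple of~$\delta_j$. If $a_j$ belongs to a basis of minimum weight, a large violation in its direction costs at least as much.

Throughout the section, the program is $g$-local with respect to $F$ and has an optimal solution. We translate this solution to the origin and subtract constants from the functions~$f_j$. Thus $b=0$, $l\le0\le u$, $f_j(0)=0$ for every~$j$, and $f$ is non-negative on feasible solutions. The theorem is trivial for $J=\emptyset$, so we assume that $J\ne\emptyset$. We begin by choosing the multipliers and the weights.

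\begin{lemma}
\label{lm:center}
There exist $\lambda\in\RR^m$, a separable convex function $\varphi(x)=\sum_j\varphi_j(x_j)$ on~$\ZZ^n$, and reals $\alpha_j\le0\le\beta_j$, $j\in J$, with the following properties.
\begin{enumerate}
\item[(a)] $\varphi(x)\le f(x)-\lambda^TAx$ for every integer vector $x$ with $l\le x\le u$.
\item[(b)] $\varphi(x)\ge0$ for every $x\in D\cap\ker A$.
\item[(c)] For $j\in J$, the difference $\varphi_j(t+1)-\varphi_j(t)$ is equal to $\alpha_j$ if $t<-g$, and to $\beta_j$ if $t\ge g$.
\item[(d)] Let $\delta_j=\min\{-\alpha_j,\beta_j\}$. If $\mu\in\RR^m$ satisfies $\alpha_j\le\mu^Ta_j\le\beta_j$ for all $j\in J$, then $|\mu^Ta_j|\le2n\delta_j$ for all $j\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K$ be a large positive number. For $j\in F$, set $\psi_j=f_j$. For $j\in J$, set
\[\psi_j(t)=f_j(t)+K\dist(t,[l_j,u_j])\qquad\mbox{for }|t|\le g.\]
Extend this function affinely to the left with slope $\alpha'_j=\psi_j(1-g)-\psi_j(-g)$, and to the right with slope $\beta'_j=\psi_j(g)-\psi_j(g-1)$. Each $\psi_j$ is convex, vanishes at zero, and is at most $f_j$ on $[l_j,u_j]$. Let $\psi(x)=\sum_j\psi_j(x_j)$.

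There are finitely many $v\in D\cap\ker A$ with $\|v\|_\infty\le g$. Those that are feasible satisfy $\psi(v)=f(v)\ge0$, and the others satisfy $\psi(v)\ge f(v)+K$. We fix $K$ so that $\psi$ is non-negative on all of them. By Lemma~\ref{lm:trunc}(a) and superadditivity, $\psi$ is non-negative on $D\cap\ker A$.

Let $\Omega\subseteq\RR^J$ be the intersection of the row space of $A_J$ with the box $\prod_{j\in J}[\alpha'_j,\beta'_j]$. Suppose that $\Omega$ is empty. Separating the box from the row space gives $w\in\ker A_J$ with $\sum_{j\in J}\max\{\alpha'_jw_j,\beta'_jw_j\}<0$. Since the kernel is rational, we can take $w$ to be an integer vector. All slopes of $\psi_j$ lie in $[\alpha'_j,\beta'_j]$, so $\psi(w)$ is at most this negative sum. This is impossible because $w\in D\cap\ker A$. Hence $\Omega$ is a non-empty polytope.

For each $j\in J$, choose a point of $\Omega$ that minimizes the $j$-th coordinate and one that maximizes it. Let $\omega_j$ be the difference between the maximum and the minimum. The average $y\in\Omega$ of these $2|J|$ points satisfies
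\begin{equation}
\label{eq:center}
y_j-\alpha'_j\ge\frac{\omega_j}{2n}\qquad\mbox{and}\qquad\beta'_j-y_j\ge\frac{\omega_j}{2n}\qquad\mbox{for all }j\in J.
\end{equation}
Choose $\lambda$ with $\lambda^Ta_j=y_j$ for all $j\in J$. Set $\varphi_j(t)=\psi_j(t)-t\lambda^Ta_j$ for $j\in[n]$, and set $\alpha_j=\alpha'_j-y_j$ and $\beta_j=\beta'_j-y_j$ for $j\in J$. Properties (a)--(c) follow from those of~$\psi$. If $\mu$ is as in~(d), then both $y$ and $y+A_J^T\mu$ lie in~$\Omega$. Hence $|\mu^Ta_j|\le\omega_j$, and $\omega_j\le2n\delta_j$ by~\eqref{eq:center}.
\end{proof}

We fix the objects given by Lemma~\ref{lm:center} for the rest of the section. For $w\in\RR^J$, define
\[\rho(w)=\sum_{j\in J}\max\{\alpha_jw_j,\beta_jw_j\}.\]
The function $\rho$ is subadditive and positively homogeneous, and $\rho(w)\ge\sum_j\delta_j|w_j|$. By convexity and Lemma~\ref{lm:center}(c), all slopes of $\varphi_j$ lie in $[\alpha_j,\beta_j]$ for $j\in J$. Therefore
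\begin{equation}
\label{eq:rec}
\varphi(x+w)\le\varphi(x)+\rho(w)\qquad\mbox{for all }x\in\ZZ^n\mbox{ and }w\in\ZZ^J.
\end{equation}
The next lemma bounds what can be gained by violating the equations.

\begin{lemma}
\label{lm:repair}
If $x\in D$, $z\in\ZZ^J$ and $Ax=Az$, then $\varphi(x)\ge-3ng\sum_{j\in J}\delta_j|z_j|$.
\end{lemma}

\begin{proof}
We claim that for every $j\in J$ and $\varepsilon\in\{-1,1\}$ there is $w\in\ZZ^J$ with $Aw=\varepsilon a_j$ and $\rho(w)\le3ng\delta_j$. One of $\rho(e_j)$ and $\rho(-e_j)$ is equal to~$\delta_j$. If $\rho(\varepsilon e_j)=\delta_j$, we take $w=\varepsilon e_j$. So assume that $\rho(-\varepsilon e_j)=\delta_j$.

Consider the linear program
\[\min\left\{\beta^Tw^+-\alpha^Tw^-\mid A_J(w^+-w^-)=\varepsilon a_j,\ w^+,w^-\ge0\right\}.\]
It is feasible and its objective is non-negative. Its dual maximizes $\varepsilon\mu^Ta_j$ subject to $\alpha\le A_J^T\mu\le\beta$, so its value is at most $2n\delta_j$ by Lemma~\ref{lm:center}(d). A basic optimal solution gives $w^*\in\RR^J$ such that $Aw^*=\varepsilon a_j$, $\rho(w^*)\le2n\delta_j$, and the columns in the support of $w^*$ are linearly independent.

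If $j$ is in this support, then $w^*=\varepsilon e_j$. Otherwise, $w^*-\varepsilon e_j$ is a multiple of a circuit $c$ of $A_J$ with $c_j\ne0$, and $|c_j|w^*$ is an integer vector. In both cases $tw^*$ is an integer vector for some $t\in[g]$. The vector $w=tw^*-(t-1)\varepsilon e_j$ satisfies $Aw=\varepsilon a_j$ and
\[\rho(w)\le2nt\delta_j+(t-1)\delta_j\le3ng\delta_j.\]
This proves the claim.

Adding up vectors given by the claim, we obtain $w\in\ZZ^J$ with $Aw=-Az$ and $\rho(w)\le3ng\sum_j\delta_j|z_j|$. Since $x+w\in D\cap\ker A$, Lemma~\ref{lm:center}(b) and~\eqref{eq:rec} yield $0\le\varphi(x+w)\le\varphi(x)+\rho(w)$.
\end{proof}

Let $B$ be a basis of $A_J$ that minimizes $\sum_{j\in B}\delta_j$. Bases of extreme weight are used in a similar way in the study of condition numbers of linear programs, see~\cite{TTY,ENV}.

\begin{lemma}
\label{lm:basis}
If $w\in\RR^J$, $z\in\RR^B$ and $Aw=Az$, then $\rho(w)\ge\delta_i|z_i|/g$ for every $i\in B$.
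\end{lemma}

\begin{proof}
For $j\in J$, write $a_j=\sum_{i\in B}\gamma_{ij}a_i$. For $j\notin B$, each coefficient is, up to sign, a ratio of two entries of a circuit of~$A_J$. Hence $|\gamma_{ij}|\le g$ for all $i$ and~$j$. If $\gamma_{ij}\ne0$, then $(B\setminus\{i\})\cup\{j\}$ is a basis, and so $\delta_j\ge\delta_i$. Since $z_i=\sum_j\gamma_{ij}w_j$, we obtain
\[\delta_i|z_i|\le g\sum_{j\in J}\delta_j|w_j|\le g\rho(w).\qedhere\]
\end{proof}

It remains to split a violation into a small part, which is handled by Lemma~\ref{lm:repair}, and a large part on which $\varphi$ grows at its full slope.

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
The origin is feasible in~\eqref{GR} and has value zero. By Lemma~\ref{lm:center}(a), it is enough to show that $\varphi(x)\ge0$ whenever $x\in D$ and $Ax=Az$ for some $z\in N\ZZ^B$. For $z=0$ this is Lemma~\ref{lm:center}(b). So assume that the support $Z$ of $z$ is non-empty.

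The vector $v=x-z$ lies in $D\cap\ker A$ and agrees with $x$ outside~$Z$. Let $v'$ be given by Lemma~\ref{lm:trunc}(b). Define $x'$ by setting $x'_j=v'_j$ for $j\notin Z$, and by letting $x'_j$ be the point of $[-g,g]$ nearest to $x_j$ for $j\in Z$. Then $x'\sqsubseteq x$ and $x'_F=x_F$, and for every $j$ either $x'_j=x_j$ or $|x'_j|\ge g$. Hence $x'\in D$, the vector $w=x-x'$ lies in $\ZZ^J$, and Lemma~\ref{lm:center}(c) gives
\[\varphi(x)=\varphi(x')+\rho(w).\]

Let $z'=x'-v'$. This is an integer vector supported on~$Z$, and $\|z'\|_\infty\le g+ng^2\le2ng^2$. Moreover, $Ax'=Az'$ and $Aw=A(z-z')$. Choose $i\in Z$ with the largest weight~$\delta_i$. Lemma~\ref{lm:repair} yields
\[\varphi(x')\ge-3ng\cdot n\cdot2ng^2\cdot\delta_i=-6n^3g^3\delta_i.\]
Since $z-z'\in\ZZ^B$ and $|z_i|\ge N\ge8n^3g^4$, Lemma~\ref{lm:basis} yields
\[\rho(w)\ge\frac{N-2ng^2}{g}\,\delta_i\ge6n^3g^3\delta_i.\]
We conclude that $\varphi(x)\ge0$.
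\end{proof}

\section{Linear programs for integer hulls}
\label{sec:lp}

In this section we prove Theorem~\ref{thm:xc}. Theorem~\ref{thm:dual} may produce exponentially many bases, and the associated groups may have exponentially large exponent. However, at each single node of a branch-decomposition, the congruence given by a basis is implied by a congruence with a small modulus. Our linear program keeps track of all small moduli at every node.

The theorem is trivial when $P_I$ is empty. So we translate a feasible solution to the origin and assume that $b=0$ and $l\le0\le u$. We can also assume that $k\le n$. Fix a branch-decomposition of width at most~$k$. For each of its nodes~$X$, define
\[U_X=\{A_Xv_X\mid v\in\RR^J,\ Av=0\}\subseteq V_X\qquad\mbox{and}\qquad W_X=U_X\cap\ZZ^m.\]
Thus $W_X$ is a lattice of rank at most~$k$.

\begin{lemma}
\label{lm:index}
For every basis $B$ of $A_J$ and every node~$X$, there is a positive integer $\tau\le(kn\Delta g)^k$ such that $\tau W_X\subseteq A_B\ZZ^B$.
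\end{lemma}

\begin{proof}
Let $r=\dim U_X$. If $r=0$, we take $\tau=1$, so assume that $r\ge1$. For $j\in J\setminus B$, let $c^j$ be a circuit with support in $B\cup\{j\}$. These circuits span $\ker A_J$, so the vectors
\[s^j=A_Xc^j_X=-A_{[n]\setminus X}c^j_{[n]\setminus X}\]
span~$U_X$. Their entries are bounded by $n\Delta g$. One of the two expressions for $s^j$ does not involve the column~$a_j$, and therefore $s^j\in A_B\ZZ^B$.

Let $S$ be an $m\times r$ matrix whose columns are $r$ linearly independent vectors among the~$s^j$. Let $\tau$ be the absolute value of a non-zero $r\times r$ subdeterminant of~$S$. Then $\tau\le r!\,(n\Delta g)^r\le(kn\Delta g)^k$. Every $s\in W_X$ is equal to $S\eta$ for some $\eta\in\RR^r$, and $\tau\eta$ is an integer vector by Cramer's rule. Hence $\tau s\in S\ZZ^r\subseteq A_B\ZZ^B$.
\end{proof}

We next bound the number of residues that feasible solutions can take at a node. Let $H=n^2\Delta g^2$ and
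\[S_X=\{s\in V_X\cap\ZZ^m\mid\|s\|_\infty\le H\}+W_X.\]

\begin{lemma}
\label{lm:states}
Every feasible solution $x$ satisfies $A_Xx_X\in S_X$. For every positive integer~$t$, the set $S_X$ is a union of at most $(2H+1)^kt^k$ cosets of~$tW_X$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:trunc}(b), $x=x'+w$ for integer vectors $x',w\in\ker A$ with $\|x'\|_\infty\le ng^2$ and $w\in\ZZ^J$. The vector $A_Xx'_X$ lies in $V_X\cap\ZZ^m$ and has entries bounded by~$H$, while $A_Xw_X\in W_X$. This proves the first assertion. The vectors of $V_X$ are determined by a fixed set of at most $k$ coordinates, so $S_X$ is a union of at most $(2H+1)^k$ cosets of~$W_X$. Each of them splits into at most $t^k$ cosets of~$tW_X$.
\end{proof}

We now describe the linear program. Let $N=8n^3g^4$ and $T=N(kn\Delta g)^k$. For an inner node $X$ and $t\in[T]$, a \emph{$t$-state} of $X$ is a coset of $tW_X$ contained in~$S_X$. A \emph{$t$-state} of a leaf $X=\{j\}$ is such a coset $\sigma$ for which the set
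\[I_{j,\sigma}=\{\xi\in\ZZ\mid l_j\le\xi\le u_j,\ \xi a_j\in\sigma\}\]
is non-empty. For fixed $j$ and~$t$, these sets are intersections of $[l_j,u_j]$ with cosets of the same subgroup of~$\ZZ$. Hence either all of them have a minimum or none has, and the same holds for the maximum. Let $X$ be an inner node with children $X'$ and~$X''$. A triple $(\sigma,\sigma',\sigma'')$ of states of $X$, $X'$ and $X''$ is \emph{compatible} if $\sigma$ intersects $\sigma'+\sigma''$.

The linear program has the variables $x\in\RR^n$, which are subject to $Ax=0$, and the following further variables and constraints.
\begin{enumerate}
\item[(L1)] For every node $X$ and every $t\in[T]$, there is a probability distribution $p_{X,t}$ on the $t$-states of~$X$.
\item[(L2)] For every inner node $X$ with children $X'$ and $X''$, and all $t,t',t''\in[T]$, there is a probability distribution on the compatible triples formed by a $t$-state of~$X$, a $t'$-state of $X'$ and a $t''$-state of~$X''$. Its three marginals are $p_{X,t}$, $p_{X',t'}$ and $p_{X'',t''}$.
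\item[(L3)] For every $j\in[n]$ and every $t\in[T]$,
\[\sum_\sigma p_{\{j\},t}(\sigma)\min I_{j,\sigma}\ \le\ x_j\ \le\ \sum_\sigma p_{\{j\},t}(\sigma)\max I_{j,\sigma},\]
where $\sigma$ ranges over the $t$-states of~$\{j\}$. An inequality is omitted if the minima or maxima in it do not exist.
\end{enumerate}
With one modulus at each node, (L1) and (L2) would be the usual linear program of a dynamic program~\cite{MRC,KK}. With many moduli, the local distributions need not be marginals of one global distribution. This does no harm, because each valid inequality is certified by a single choice of moduli.

\begin{proof}[Proof of Theorem~\ref{thm:xc}]
Let $Q$ be the projection of the linear program to the variables~$x$. We show that $Q=P_I$.

Let $x$ be a feasible solution of~\eqref{IP}. By Lemma~\ref{lm:states}, the coset $A_Xx_X+tW_X$ is a $t$-state of $X$ for all $X$ and~$t$. The distributions concentrated on these states and on their triples satisfy (L1)--(L3), since $A_Xx_X=A_{X'}x_{X'}+A_{X''}x_{X''}$. As $Q$ is convex, $P_I\subseteq Q$.

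Conversely, consider a solution of the linear program, and let $\bar x\in Q$ be its projection. Since $P_I$ is a polyhedron, it is enough to prove that $c^T\bar x\ge\nu$ whenever a linear function $c^Tx$ attains a minimum $\nu$ on the feasible solutions of~\eqref{IP}. Apply Theorem~\ref{thm:dual} to this objective to get $B$ and~$\lambda$, and let $\Theta=N\cdot A_B\ZZ^B$. By Lemma~\ref{lm:index}, every node $X$ has a modulus $t_X\in[T]$ with $t_XW_X\subseteq\Theta$.

We choose a random $t_X$-state $\sigma_X$ for every node~$X$, starting at the root. Since $V_{[n]}=\{0\}$, the only state of the root is~$\{0\}$. Once the state of an inner node $X$ is known, we draw the states of its children from the distribution in (L2) for the moduli $t_X$, $t_{X'}$ and $t_{X''}$, conditioned on its first coordinate being~$\sigma_X$. By induction, $\sigma_X$ has the distribution $p_{X,t_X}$ for every node~$X$.

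Consider a leaf~$\{j\}$ and write $p=p_{\{j\},t_{\{j\}}}$. By (L3), there are integers $\xi^-_\sigma,\xi^+_\sigma\in I_{j,\sigma}$ such that
\[\sum_\sigma p(\sigma)\xi^-_\sigma\le\bar x_j\le\sum_\sigma p(\sigma)\xi^+_\sigma.\]
Indeed, we take the minima and maxima when they exist, and sufficiently small or large elements otherwise. Given that $\sigma_{\{j\}}=\sigma$, let $\xi_j$ be $\xi^-_\sigma$ with probability $\theta_j$ and $\xi^+_\sigma$ otherwise, where $\theta_j\in[0,1]$ is chosen so that $\xi_j$ has expectation~$\bar x_j$. This defines a random integer vector $\xi$ that takes finitely many values, satisfies $l\le\xi\le u$, and has expectation~$\bar x$.

We claim that $A_X\xi_X\in\sigma_X+\Theta$ for every node~$X$. For leaves, this holds by the definition of $I_{j,\sigma}$. For an inner node~$X$, the choice of the moduli ensures that each of $\sigma_X+\Theta$, $\sigma_{X'}+\Theta$ and $\sigma_{X''}+\Theta$ is a single coset of~$\Theta$. By compatibility, the first is the sum of the other two. The claim follows by induction from the leaves.

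At the root, the claim says that $A\xi\in\Theta$. So $\xi$ is feasible in~\eqref{GR}, and $c^T\xi-\lambda^TA\xi\ge\nu$. Taking expectations and using $A\bar x=0$, we obtain $c^T\bar x\ge\nu$. Hence $Q=P_I$.

We now bound the size. By Lemma~\ref{lm:states}, a node has at most $R=(2H+1)^kT^k$ states for each modulus. Apart from $Ax=0$, the linear program therefore has $O(nT^3R^3)$ variables and constraints. Since $T\le(n\Delta g)^{O(k)}$, this is at most $(n\Delta g)^{O(k^2)}$.

Finally, the states can be listed by following the proof of Lemma~\ref{lm:states}. Computing bases of the lattices~$W_X$, testing equality and compatibility of states, and determining the sets $I_{j,\sigma}$ all reduce to solving linear Diophantine systems, which takes polynomial time~\cite{Sch}.
\end{proof}

\section{Block-structured matrices}
\label{sec:classes}

To apply Theorem~\ref{thm:xc}, we need bounds on branch-width and on circuits. The first comes from a standard observation, which we prove for completeness.

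\begin{lemma}
\label{lm:tw}
If the incidence graph of a real matrix $A$ has tree-width~$w$, then $A$ has branch-width at most $w+1$.
\end{lemma}

\begin{proof}
Take a tree-decomposition of width~$w$. By duplicating bags, we can assume that the tree is rooted, that each vertex has at most two children, and that the columns are assigned to distinct leaves whose bags contain them. For a vertex of the tree, let $X$ be the set of columns assigned to the leaves in its subtree. The non-empty sets of this kind form a branch-decomposition.

Consider a row that is not in the bag of this vertex. Its non-zero entries in the columns outside the bag lie all in $X$ or all in $[n]\setminus X$. For $v\in\ker A$, we have $A_Xv_X=-A_{[n]\setminus X}v_{[n]\setminus X}$. So the entry of $A_Xv_X$ in this row is a linear function of the entries of $v$ in the columns of the bag. Hence $A_Xv_X$ is a linear function of at most $w+1$ numbers, one for each row and each column in the bag, and $\dim V_X\le w+1$.
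\end{proof}

If a matrix has primal tree-depth~$d$, then placing each row below the deepest column of its support shows that the incidence graph has tree-depth at most $d+1$, and thus tree-width at most~$d$. By symmetry, the same holds for dual tree-depth. We also use three published results.
\begin{itemize}
\item A matrix of branch-depth at most $d$, $d\ge1$, is row-equivalent to a matrix of dual tree-depth at most~$d$~\cite[Theorem~1]{CCKKP}.
\item Every circuit of such a matrix has at most $2^d$ non-zero entries~\cite[Proposition~3.4]{KKLM}.
\item There is a function $\gamma\ge1$ such that $g_\infty(A)\le\gamma(d,\Delta_0)$ for every integer matrix $A$ with primal tree-depth at most $d$ and entries bounded by~$\Delta_0$~\cite{KLO}.
\end{itemize}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
Part~(a) is Theorem~\ref{thm:xc} with $F=\emptyset$ and $g=n\kappa$. The remark on subdeterminants follows from Cramer's rule.

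In part~(b), the branch-width is at most $d+1$ by Lemma~\ref{lm:tw}, because it is invariant under row operations. The circuits have at most $2^d$ non-zero entries, so Cramer's rule bounds these entries by $(2^d\Delta)^{2^d}$. We now apply~(a).

In part~(c), the incidence graph has tree-width at most $d+r$, so the branch-width is at most $d+r+1$. Let $A'$ be the matrix left after deleting the $r$ rows, let $A''$ consist of the deleted rows, and let $\gamma=\gamma(d,\Delta_0)$. Consider a circuit $c$ of $A$ with support~$C$. Since $\ker A_C$ has dimension one, $\ker A'_C$ has dimension $s\le\min\{r+1,n\}$. It has a basis $c^1,\ldots,c^s$ formed by circuits of~$A'$, whose entries are bounded by~$\gamma$.

The matrix with the columns $A''c^1,\ldots,A''c^s$ has rank $s-1$ and entries bounded by $n\Delta\gamma$. By Cramer's rule, its kernel is spanned by an integer vector $\eta$ with entries bounded by $(n^2\Delta\gamma)^r$. The vector $\sum_i\eta_ic^i$ is a non-zero integer vector in $\ker A_C$, and so it is an integer multiple of~$c$. Hence $\|c\|_\infty\le n\gamma(n^2\Delta\gamma)^r$, and we apply~(a) again.
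\end{proof}

\section{Lower bounds}
\label{sec:lower}

We start with two limits on strengthening Theorem~\ref{thm:dual}. The first shows that the lattice $N\cdot A_B\ZZ^B$ cannot be replaced with $M\ZZ^m$ for a polynomially bounded $M$ independent of the objective.

\begin{proposition}
\label{prop:uniform}
Let $\Delta\ge2$, let $\Pi$ be the product of the primes not exceeding~$\Delta$, and let $A=(1,2,\ldots,\Delta)$ and $b=\Delta\Pi+1$. For every positive integer $M<\Pi$, there is a linear objective $f$ such that
\[\inf\{f(x)-\lambda(Ax-b)\mid Ax-b\in M\ZZ,\ x\in\ZZ^\Delta_{\ge0}\}<\min\{f(x)\mid Ax=b,\ x\in\ZZ^\Delta_{\ge0}\}\]
for every $\lambda\in\RR$.
\end{proposition}

\begin{proof}
Some prime $p\le\Delta$ does not divide~$M$. Let $f(x)=\sum_{j\ne p}x_j$. Since $b\equiv1\pmod p$, the right side is equal to one. The congruence $px_p\equiv b\pmod M$ has a solution with $0\le x_p<M$, for which $px_p<b$. It also has a solution with $px_p>b$. With all other variables set to zero, one of the two has value at most zero on the left side.
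\end{proof}

The second limit concerns the dilation. We need the following well-known fact.

\begin{lemma}
\label{lm:two}
If $A'$ has entries in $\{-1,0,1\}$ and at most two non-zero entries in each row, then the matrix $A=(A'\mid I)$ satisfies $g_\infty(A)\le2$.
\end{lemma}

\begin{proof}
Let $(v,-A'v)$ be an element of the Graver basis, and let $v'$ be the vector of the signs of the entries of~$v$. For all integers $s$ and~$t$, the sum of their signs is conformal to $s+t$. Hence the non-zero vector $(v',-A'v')$ is conformal to $(v,-A'v)$, and the two vectors are equal by minimality.
\end{proof}

\begin{proposition}
\label{prop:linear}
There are programs~\eqref{IP} with arbitrarily large~$n$, a linear objective, $\Delta=1$, $g_\infty(A)\le2$ and bounded branch-width that have the following property. If their optimal value is equal to~\eqref{GR} for a basis $B$ of~$A$, a vector $\lambda$ and a positive integer~$N$, then $N>n/12$.
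\end{proposition}

\begin{proof}
Take a variable $s\ge0$ and variables $y_i,p_i\in\{0,1\}$, $i\in[q]$, subject to
\[y_i\le s,\quad y_i\le p_i\quad(i\le q),\qquad p_i\le p_{i+1},\quad p_i+y_{i+1}\le1\quad(i<q).\]
The last three families are the sequential encoding~\cite{Sin} of the condition that at most one $y_i$ is non-zero. Hence the minimum of $s-\sum_iy_i$ is zero. We add a non-negative slack variable to each inequality, so that $n=6q-1$. In particular, the first family becomes $y_i-s+z_i=0$. Deleting $s$ leaves an incidence graph of bounded path-width, so the branch-width is bounded by Lemma~\ref{lm:tw}. By Lemma~\ref{lm:two}, $g_\infty(A)\le2$. Hence $2a_j\in A_B\ZZ^B$ for every basis $B$ and every~$j$, and the slack columns show that $2N\ZZ^m\subseteq N\cdot A_B\ZZ^B$.

For $i\in[q]$, let $x^i$ be the vector with $s=0$, $y=e_i$, $z=(2N-1)e_i$, and $p_j=1$ exactly for $j\ge i$. Let $x^0$ be the vector with $s=2N$ and $y=p=z=0$. In all these vectors, the remaining slack variables are set so that their equations hold. The vector $Ax^i-b$ is $-2N$ in the $i$-th equation of the first family and zero elsewhere. The vector $Ax^0-b$ is $2N$ in every equation of the first family and zero elsewhere.

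Thus $x^0,\ldots,x^q$ are feasible in~\eqref{GR}, and $\sum_{i=0}^q(Ax^i-b)=0$. Their values in~\eqref{GR} therefore add up to $2N-q$. If all of these values are non-negative, then $N\ge q/2>n/12$.
\end{proof}

We turn to Theorem~\ref{thm:xc}. The correlation polytope $\conv\{zz^T\mid z\in\{0,1\}^p\}$ has exponential extension complexity~\cite{FMPTW}, and we use the lower bound $1.5^p$ of Kaibel and Weltge~\cite{KW}. The encodings below are standard. Part~(b) is essentially known~\cite{PV,AT}, and chains as in part~(c) appear in~\cite{KPW}.

\begin{proposition}
\label{prop:xc}
\mbox{}
\begin{enumerate}
\item[(a)] Let $h\ge2$ and let $q\ge2$ be a power of two. There is a $q$-local program with $3\binom h2$ rows, $n\le h^2q^2$, $\Delta=q$ and $\xc(P_I)\ge q^{h/2}$.
\item[(b)] There are $1$-local programs with one row and $\xc(P_I)\ge2^{\Omega(\sqrt n)}$.
\item[(c)] There are programs with branch-width at most three, $\Delta=6$ and $\xc(P_I)\ge2^{\Omega(n^{1/4})}$.
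\end{enumerate}
\end{proposition}

\begin{proof}
For~(a), take variables $w_1,\ldots,w_h\in[q]$. For all $1\le s<t\le h$, take variables $x^{st}_{ij}\in\{0,1\}$, $i,j\in[q]$, and the equations
\[\sum_{i,j}x^{st}_{ij}=1,\qquad\sum_{i,j}i\,x^{st}_{ij}=w_s,\qquad\sum_{i,j}j\,x^{st}_{ij}=w_t.\]
The program is $q$-local with respect to $F=[n]$, and it has exactly one solution for each $w\in[q]^h$. Identify $w$ with a binary vector $z$ of length $h\log_2q$. Each entry of $zz^T$ depends on at most two coordinates of~$w$, so it is a linear function of the variables $x^{st}_{ij}$ for suitable $s$ and~$t$. Hence $P_I$ maps linearly onto the correlation polytope, and $\xc(P_I)\ge1.5^{h\log_2q}\ge q^{h/2}$.

For~(b), let $q=2$, and let $E_1,\ldots,E_m$ be the differences between the two sides of these equations. Within the bounds on the variables, $|E_i|\le5$. So the equations are equivalent to the single equation $\sum_i6^iE_i=0$, and $n=O(h^2)$.

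For~(c), we modify the program from~(b). For each variable~$y$, add unbounded variables $y^{(1)},\ldots,y^{(m)}$ with $y^{(1)}=6y$ and $y^{(i+1)}=6y^{(i)}$. Replace $6^iy$ with $y^{(i)}$ in the term~$6^iE_i$. The new program has $O(h^4)$ variables and entries bounded by six, and its integer hull projects onto the previous one. Its incidence graph becomes a forest after deleting one row, so the branch-width is at most three by Lemma~\ref{lm:tw}.
\end{proof}

The branch-width of a matrix is at most its number of rows. Hence part~(a) with $q=2$ shows that the bound on the width is needed in Theorem~\ref{thm:xc}. With $h$ fixed and $q$ large, it shows that the exponent must be $\Omega(\sqrt k)$. Parts (b) and~(c) show that $\Delta$ and $g$ are needed. We finish with the characterization of minor-closed classes.

\begin{proof}[Proof of Corollary~\ref{cor:minor}]
If $\mathcal C$ has bounded tree-width, we apply Lemma~\ref{lm:tw} and Theorem~\ref{thm:xc} with $F=\emptyset$. Otherwise, $\mathcal C$ contains all planar graphs~\cite{RS}. For a planar graph~$G$, consider the program with variables in $\{0,1\}$ and an equation $x_v+x_w+s_{vw}=1$ for each edge~$vw$. Its incidence graph is planar, $\Delta=1$, and $g_\infty(A)\le2$ by Lemma~\ref{lm:two}. Its integer hull projects onto the stable set polytope of~$G$. Avis and Tiwary~\cite{AT} proved that the extension complexity of stable set polytopes of planar graphs is not bounded by any polynomial in the number of vertices.
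\end{proof}

\end{document}
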